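# Convexity Arguments for Variational–Hemivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Sofonea's solvability theorem for a parametric variational–hemivariational inequality with a demicontinuous, strongly monotone operator. Under a strict smallness condition on the nonconvex term, the solution exists, is unique and depends Lipschitz continuously on the right-hand side. When the smallness condition is an equality, a solution exists if the constraint set is bounded. Both cases follow from a least squares problem on a simplex, weak compactness and a limit along a segment. The proof uses no subdifferential, surjectivity theorem, KKM principle or fixed point theorem, and it is valid in reflexive Banach spaces. Under the corresponding smallness conditions, we also obtain the companion theorems for elliptic and history-dependent inequalities.

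**Keywords:** variational–hemivariational inequality; Clarke directional derivative; monotone bifunction; least squares; history-dependent operator

**MSC:** 47J20; 49J40; 49J52; 47H05

## 1. Introduction

Variational–hemivariational inequalities describe problems in which convex and nonconvex nonsmooth energies act together, as in many models of contact. Their solvability is usually deduced from general theorems of nonlinear analysis. The purpose of this paper is to prove it directly, in the setting considered by Sofonea [1].

Throughout, $V$ is a real reflexive Banach space with norm $\|\cdot\|$, dual $V^*$ and duality pairing $\langle\cdot,\cdot\rangle$. The setting of [1] is the case of a Hilbert space identified with its dual. Let $K\subset V$, $A:V\to V^*$ and $f\in V^*$. The first inequality of interest is

$$u\in K,\quad \langle Au,v-u\rangle+\psi(v)-\psi(u)+g^0(u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K, \tag{1}$$

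where $\psi$ is convex and $g^0$ is the Clarke directional derivative of a locally Lipschitz function $g$. In the second, both potentials depend on the solution:

$$u\in K,\quad \langle Au,v-u\rangle+\varphi(u,v)-\varphi(u,u)+j^0(u,u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K. \tag{2}$$

Here $j^0(\theta,u;v)$ is the Clarke derivative of $j(\theta,\cdot)$ at $u$ in the direction $v$. In the third, the potentials depend on the past of the solution through two operators $\mathcal S$ and $\mathcal R$:

$$\begin{aligned}u(t)\in K,\quad&\langle Au(t),v-u(t)\rangle+\varphi(\mathcal Su(t),v)-\varphi(\mathcal Su(t),u(t))\\&+j^0(\mathcal Ru(t),u(t);v-u(t))\ge\langle f(t),v-u(t)\rangle\quad\forall\,v\in K,\ t\in\mathbb R_+.\end{aligned} \tag{3}$$

All three are built on an inequality with two parameters $\eta$ and $\theta$:

$$u\in K,\quad \langle Au,v-u\rangle+\varphi(\eta,v)-\varphi(\eta,u)+j^0(\theta,u;v-u)\ge\langle f,v-u\rangle\quad\forall\,v\in K. \tag{4}$$

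The central result of [1], its Theorem 4, concerns the solvability of (4). Theorems 5–7 there treat (1)–(3).

Several methods are available for such problems. In [1], inequality (4) is converted into an inclusion, whose operator is shown to be maximal monotone by a maximality criterion and the sum theorem. Minty's surjectivity theorem then provides a resolvent, to which the Banach or the Browder–Göhde–Kirk fixed point theorem is applied. The earlier method of [2] rests on a surjectivity theorem for pseudomonotone operators. Han's more accessible method [3,4] combines minimization with contraction arguments, but it assumes a Lipschitz continuous operator and a strict smallness condition. In a Hilbert space one can also make $j$ convex by adding a quadratic term (see [4]). This leaves a monotone variational inequality whose solvability still has to be proved.

The closest earlier works use Minty's reformulation or equilibrium problems. Bai, Migórski and Zeng [5] solve a mixed inequality on balls by the Fan–KKM principle and then remove the truncation. Gwinner's approach, which we know from the account in [6], uses equilibrium theory and the Fan–KKM principle. His theorem, stated as Theorem 2.7 in [6], already gives the unique solvability of (4) in reflexive spaces under the strict smallness condition.

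The proof below needs none of these existence principles. We move all terms of (4) to one side and use only the convexity, semicontinuity and monotonicity of the resulting function of $(u,v)$. Finitely many test points are handled by minimizing a sum of squares. A quadratic term makes the relevant sets bounded, so there is no truncation, and the two cases of the theorem have the same proof. The only results quoted in that proof are the textbook facts in Propositions 1 and 2.

The ingredients are classical. Solving finite systems, using weak compactness and passing to the limit along a segment is Minty's scheme [7,8], developed for bifunctions by Blum and Oettli [9]. It is known that monotone problems do not require Brouwer's theorem; see Granas and Lassonde [10] and Crouzeix [11]. The sum of squares is the one Brown and von Neumann used for symmetric games [12]. Minty inequalities with an added regularizing term appear in [5,13]. Our contribution is to combine these ideas into a short and complete proof of the theorems of [1]. This includes a midpoint argument that solves (2) without a fixed point step, also in the case of equality with $K$ bounded.

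Section 2 contains the preliminary material and the existence argument. The main theorem is proved in Section 3. Sections 4–6 deal with (1), (2) and (3), and Section 7 closes with some comments.

## 2. Preliminaries

An operator $A:V\to V^*$ is *demicontinuous* if $u_n\to u$ implies $Au_n\rightharpoonup Au$. It is *strongly monotone* with constant $m_A>0$ if $\langle Au-Av,u-v\rangle\ge m_A\|u-v\|^2$ for all $u,v\in V$. For a locally Lipschitz function $g:V\to\mathbb R$, we write

$$g^0(u;v)=\limsup_{w\to u,\ t\downarrow0}\frac{g(w+tv)-g(w)}{t}.$$

We use two standard statements. The first is Corollary 3.22 and Proposition 1.10 of [14], and the second is Proposition 2.1.1 of [15].

**Proposition 1.** *Every closed bounded convex subset of $V$ is weakly compact. Every convex lower semicontinuous function $V\to\mathbb R$ is bounded below by a continuous affine function.*

**Proposition 2.** *Let $g:V\to\mathbb R$ be locally Lipschitz. For each $u\in V$, the function $g^0(u;\cdot)$ is finite, convex and continuous, and it vanishes at $0$. The function $(u,v)\mapsto g^0(u;v)$ is upper semicontinuous.*

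Next comes the finite-dimensional step, which is the solvability of a symmetric matrix game. For $x\in\mathbb R^n$, let $x^+$ be the vector with components $\max\{x_i,0\}$. Let $\Delta=\{\lambda\in\mathbb R^n:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$.

**Proposition 3.** *Let $M=(m_{ik})$ be a real $n\times n$ matrix with $m_{ik}+m_{ki}\le0$ for all $i,k$. Then there is $\lambda\in\Delta$ such that $(M\lambda)_i\le0$ for all $i$.*

**Proof.** Let $\lambda$ minimize the $C^1$ function $q(\lambda)=|(M\lambda)^+|^2$ on $\Delta$, and put $r=(M\lambda)^+$. Then $r\cdot M\lambda=|r|^2$ and $r\cdot Mr=\frac12\sum_{i,k}r_ir_k(m_{ik}+m_{ki})\le0$. If $r\ne0$, then $\nu=r/\sum_ir_i$ belongs to $\Delta$, and

$$\frac{d}{dt}\,q\big(\lambda+t(\nu-\lambda)\big)\Big|_{t=0}=2\,r\cdot M(\nu-\lambda)\le-2|r|^2<0.$$

This contradicts minimality. Hence $r=0$. □

Weak compactness takes us from finitely many test points to all of them.

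**Proposition 4.** *Let $K\subset V$ be nonempty, closed and convex, and let $\gamma\ge0$. Let $F:V\times V\to\mathbb R$ be convex and lower semicontinuous in its second argument, with*

$$F(u,v)+F(v,u)\le-\gamma\|u-v\|^2\quad\forall\,u,v\in K. \tag{5}$$

*If $K$ is bounded or $\gamma>0$, then there is $u\in K$ such that $F(v,u)\le0$ for all $v\in K$.*

**Proof.** For $v\in K$, put

$$G(v,u)=F(v,u)+\frac\gamma2\|u-v\|^2,\qquad K_v=\{u\in K: G(v,u)\le0\}.$$

Each $K_v$ is closed and convex. It is also bounded: either $K$ is bounded, or $\gamma>0$ and the affine minorant of $F(v,\cdot)$ gives $G(v,u)\to\infty$ as $\|u\|\to\infty$. Thus $K_v$ is weakly compact.

Let $v_1,\dots,v_n\in K$. By (5), Proposition 3 applies to $m_{ik}=G(v_i,v_k)$. For the resulting $\lambda\in\Delta$, convexity gives

$$G\Big(v_i,\sum_k\lambda_kv_k\Big)\le\sum_k m_{ik}\lambda_k\le0,\qquad i=1,\dots,n.$$

So the weakly compact sets $K_v$ have the finite intersection property, and therefore have a common point $u$. Since $F\le G$, this point has the required property. □

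## 3. A Parametric Variational–Hemivariational Inequality

Let $Y$ and $Z$ be normed spaces. We study (4) under the following assumptions, in which $\alpha_\varphi,\alpha_j^1,\alpha_j^2$ are nonnegative constants.

**(H1)** The set $K\subset V$ is nonempty, closed and convex.

**(H2)** The operator $A:V\to V^*$ is demicontinuous and strongly monotone with constant $m_A>0$.

**(H3)** The function $\varphi:Y\times V\to\mathbb R$ is convex and lower semicontinuous in its second argument. For all $\eta_1,\eta_2\in Y$ and $u,v\in V$,

$$\varphi(\eta_1,v)-\varphi(\eta_1,u)+\varphi(\eta_2,u)-\varphi(\eta_2,v)\le\alpha_\varphi\|\eta_1-\eta_2\|_Y\|u-v\|.$$

**(H4)** The function $j:Z\times V\to\mathbb R$ is locally Lipschitz in its second argument. For all $\theta_1,\theta_2\in Z$ and $u,v\in V$,

$$j^0(\theta_1,u;v-u)+j^0(\theta_2,v;u-v)\le\alpha_j^1\|u-v\|^2+\alpha_j^2\|\theta_1-\theta_2\|_Z\|u-v\|.$$

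These are assumptions (7)–(10) of [1], with the misprint $\|u_1-u_2\|_H$ in (9)(b) there read as $\|v_1-v_2\|_H$.

For $p=(\eta,\theta,f)\in Y\times Z\times V^*$ and $u,v\in V$, define

$$F_p(u,v)=\langle Au-f,v-u\rangle+\varphi(\eta,v)-\varphi(\eta,u)+j^0(\theta,u;v-u).$$

Then $u\in K$ solves (4) if and only if $F_p(u,v)\ge0$ for all $v\in K$. For $p_i=(\eta_i,\theta_i,f_i)$, we also set

$$\mu=m_A-\alpha_j^1,\qquad \delta(p_1,p_2)=\alpha_\varphi\|\eta_1-\eta_2\|_Y+\alpha_j^2\|\theta_1-\theta_2\|_Z+\|f_1-f_2\|_{V^*}.$$

**Proposition 5.** *Assume* (H2)–(H4). *For all $p,p_1,p_2\in Y\times Z\times V^*$ and $u,v\in V$:*

(a) *$F_p(u,u)=0$, and $F_p(u,\cdot)$ is convex and lower semicontinuous;*

(b) *$F_p(\cdot,v)$ is upper semicontinuous;*

(c) *$F_{p_1}(u,v)+F_{p_2}(v,u)\le-\mu\|u-v\|^2+\delta(p_1,p_2)\|u-v\|$.*

**Proof.** Part (a) follows from (H3) and Proposition 2.

For (b), let $u_n\to u$. Since $Au_n\rightharpoonup Au$, we have $\langle Au_n-f,v-u_n\rangle\to\langle Au-f,v-u\rangle$. The other terms are upper semicontinuous in $u$ by (H3) and Proposition 2.

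For (c), the two duality terms add up to

$$-\langle Au-Av,u-v\rangle+\langle f_1-f_2,u-v\rangle\le-m_A\|u-v\|^2+\|f_1-f_2\|_{V^*}\|u-v\|.$$

Adding the inequalities in (H3) and (H4) gives the claim. □

We can now prove the main theorem, which contains Theorem 4 of [1].

**Theorem 1.** *Assume* (H1)–(H4), *and let $p=(\eta,\theta,f)\in Y\times Z\times V^*$.*

(a) *If $K$ is bounded and $m_A=\alpha_j^1$, then* (4) *has a solution.*

(b) *If $m_A>\alpha_j^1$, then* (4) *has exactly one solution. The solutions $u_1,u_2$ corresponding to data $p_1,p_2$ satisfy*

$$\mu\|u_1-u_2\|\le\delta(p_1,p_2). \tag{6}$$

*In particular, the solution is a Lipschitz continuous function of $f$.*

**Proof.** In both cases, Proposition 5(a),(c) shows that Proposition 4 applies to $F_p$ with $\gamma=\mu$. Hence there is $u\in K$ with $F_p(w,u)\le0$ for all $w\in K$. Fix $v\in K$ and put $u_t=(1-t)u+tv\in K$ for $0<t<1$. By convexity,

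$$0=F_p(u_t,u_t)\le(1-t)F_p(u_t,u)+tF_p(u_t,v)\le tF_p(u_t,v).$$

Dividing by $t$ and using Proposition 5(b), we get $F_p(u,v)\ge\limsup_{t\downarrow0}F_p(u_t,v)\ge0$. Thus $u$ solves (4).

If $u_1,u_2$ are any solutions for the data $p_1,p_2$, then Proposition 5(c) gives

$$0\le F_{p_1}(u_1,u_2)+F_{p_2}(u_2,u_1)\le-\mu\|u_1-u_2\|^2+\delta(p_1,p_2)\|u_1-u_2\|.$$

This proves (6). When $\mu>0$, the choice $p_1=p_2$ gives uniqueness. □

**Remark 1.** The maximal monotonicity on which [1] is based is now a consequence of the theorem. Let $V=V^*$ be a Hilbert space, assume (H1)–(H4) and $\mu\ge0$, and fix $\eta,\theta$. Put

$$Su=Au+\partial j(\theta,\cdot)(u)+\partial^c\big(\varphi(\eta,\cdot)+I_K\big)(u).$$

Here $I_K$ is the indicator function of $K$ and $\partial^c$ is the convex subdifferential. The Clarke subdifferential $\partial j(\theta,\cdot)(u)$ is, by definition, the convex subdifferential of $j^0(\theta,u;\cdot)$ at $0$.

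A point $u$ solves (4) exactly when it minimizes $F_p(u,\cdot)+I_K$. The subdifferential of a sum of two proper convex functions is the sum of their subdifferentials when one of them is finite and continuous. Hence $u$ solves (4) exactly when $f\in Su$. If $f_i\in Su_i$ and $p_0=(\eta,\theta,0)$, it follows that

$$\langle f_1-f_2,u_2-u_1\rangle\le F_{p_0}(u_1,u_2)+F_{p_0}(u_2,u_1)\le0,$$

so $S$ is monotone. Theorem 1(b), applied to $A+\mathrm{Id}$, shows that $S+\mathrm{Id}$ is onto. Now let $(v,v^*)$ be monotonically related to the graph of $S$, and choose $u$ and $u^*\in Su$ with $u+u^*=v+v^*$. Then $0\le\langle u^*-v^*,u-v\rangle=-\|u-v\|^2$, so $(v,v^*)=(u,u^*)$. Thus $S$ is maximal monotone. This remark is not used below.

## 4. A First Elliptic Variational–Hemivariational Inequality

Inequality (1) is the case of (4) without parameters. The next statement contains Theorem 5 of [1].

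**Theorem 2.** *Assume* (H1) *and* (H2), *and let $f\in V^*$. Let $\psi:V\to\mathbb R$ be convex and lower semicontinuous. Let $g:V\to\mathbb R$ be locally Lipschitz and suppose that, for some $\alpha_g\ge0$,*

$$g^0(u;v-u)+g^0(v;u-v)\le\alpha_g\|u-v\|^2\quad\forall\,u,v\in V.$$

(a) *If $K$ is bounded and $m_A=\alpha_g$, then* (1) *has a solution.*

(b) *If $m_A>\alpha_g$, then* (1) *has exactly one solution, which is Lipschitz continuous in $f$ with constant $(m_A-\alpha_g)^{-1}$.*

**Proof.** Apply Theorem 1 with $Y=Z=\{0\}$, $\varphi(0,\cdot)=\psi$, $j(0,\cdot)=g$, $\alpha_j^1=\alpha_g$ and $\alpha_\varphi=\alpha_j^2=0$. □

## 5. A Second Elliptic Variational–Hemivariational Inequality

Proposition 4 also applies directly to (2). The limit along a segment needs one more step, because Proposition 5(b) concerns a fixed parameter. The result contains Theorem 6 of [1].

**Theorem 3.** *Assume* (H1)–(H4) *with $Y=Z=V$, let $f\in V^*$, and put $\gamma=m_A-\alpha_\varphi-\alpha_j^1-\alpha_j^2$.*

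(a) *If $K$ is bounded and $\gamma=0$, then* (2) *has a solution.*

(b) *If $\gamma>0$, then* (2) *has exactly one solution, which is Lipschitz continuous in $f$ with constant $1/\gamma$.*

**Proof.** Put $\beta=\alpha_\varphi+\alpha_j^2$, $p(u)=(u,u,f)$ and $F(u,v)=F_{p(u)}(u,v)$. Then $\gamma=\mu-\beta$ and $\delta(p(u),p(v))=\beta\|u-v\|$. By Proposition 5(a),(c), the function $F$ satisfies the assumptions of Proposition 4. In both cases we obtain $u\in K$ with $F(w,u)\le0$ for all $w\in K$.

Fix $v\in K$, write $u_s=(1-s)u+sv$, and let $0<t<\frac12$. Since $u_t$ is the midpoint of $u$ and $u_{2t}$,

$$0=2F(u_t,u_t)\le F(u_t,u)+F(u_t,u_{2t})\le F(u_t,u_{2t}).$$

We have $\|u_t-u\|=\|u_{2t}-u_t\|=t\|v-u\|$. Therefore Proposition 5(c), with $p_1=p(u_t)$ and $p_2=p(u)$, gives

$$F(u_t,u_{2t})+F_{p(u)}(u_{2t},u_t)\le(\beta-\mu)\,t^2\|v-u\|^2\le0.$$

These two inequalities imply $F_{p(u)}(u_{2t},u_t)\le0$, in which the parameter no longer depends on $t$. Since $(1-t)u_{2t}=(1-2t)u_t+tv$, Proposition 5(a) yields

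$$0\le(1-2t)F_{p(u)}(u_{2t},u_t)+tF_{p(u)}(u_{2t},v)\le tF_{p(u)}(u_{2t},v).$$

Dividing by $t$ and letting $t\downarrow0$, we obtain $F_{p(u)}(u,v)\ge0$ from Proposition 5(b). Thus $u$ solves (2).

Finally, let $\gamma>0$ and let $u_i$ solve (2) with right-hand side $f_i$, for $i=1,2$. Then $u_i$ solves (4) with data $(u_i,u_i,f_i)$. Hence (6) gives $\gamma\|u_1-u_2\|\le\|f_1-f_2\|_{V^*}$, which proves uniqueness and the Lipschitz bound. □

## 6. A History-Dependent Variational–Hemivariational Inequality

For a normed space $W$, we equip $C(\mathbb R_+;W)$ with uniform convergence on compact sets. An operator $\mathcal S:C(\mathbb R_+;V)\to C(\mathbb R_+;W)$ is *history-dependent* if for each $T>0$ there is $L_T^{\mathcal S}>0$ such that

$$\|\mathcal Sz_1(t)-\mathcal Sz_2(t)\|_W\le L_T^{\mathcal S}\int_0^t\|z_1(s)-z_2(s)\|\,ds$$

for all $z_1,z_2\in C(\mathbb R_+;V)$ and $t\in[0,T]$. Estimate (6) reduces (3) to the usual successive approximations for a Volterra equation. The result contains Theorem 7 of [1].

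**Theorem 4.** *Assume* (H1)–(H4) *and $m_A>\alpha_j^1$. Let $\mathcal S:C(\mathbb R_+;V)\to C(\mathbb R_+;Y)$ and $\mathcal R:C(\mathbb R_+;V)\to C(\mathbb R_+;Z)$ be history-dependent. For each $f\in C(\mathbb R_+;V^*)$, inequality* (3) *has exactly one solution $u\in C(\mathbb R_+;V)$, and the map $f\mapsto u$ is continuous.*

**Proof.** For $z\in C(\mathbb R_+;V)$, let $\Lambda z(t)$ be the solution of (4) with data $(\mathcal Sz(t),\mathcal Rz(t),f(t))$. By (6), the function $\Lambda z$ is continuous. Inequality (3) says precisely that $\Lambda u=u$.

Fix $T>0$ and put $c=(\alpha_\varphi L_T^{\mathcal S}+\alpha_j^2L_T^{\mathcal R})/\mu$. For $z,\tilde z\in C(\mathbb R_+;V)$, estimate (6) gives

$$\|\Lambda z(t)-\Lambda\tilde z(t)\|\le c\int_0^t\|z(s)-\tilde z(s)\|\,ds\quad\forall\,t\in[0,T]. \tag{7}$$

Let $z_0=0$ and $z_{n+1}=\Lambda z_n$. By induction,

$$\|z_{n+1}(t)-z_n(t)\|\le\frac{(ct)^n}{n!}\max_{[0,T]}\|z_1\|\quad\forall\,t\in[0,T].$$

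These bounds are summable and $T$ is arbitrary, so $z_n$ converges in $C(\mathbb R_+;V)$ to some $u$. By (7), $\Lambda u=u$.

Now let $u_1,u_2\in C(\mathbb R_+;V)$ solve (3) with right-hand sides $f_1,f_2$. For $t\in[0,T]$, estimate (6) gives

$$\|u_1(t)-u_2(t)\|\le c\int_0^t\|u_1(s)-u_2(s)\|\,ds+\frac1\mu\max_{[0,T]}\|f_1-f_2\|_{V^*}.$$

By Gronwall's inequality,

$$\max_{[0,T]}\|u_1-u_2\|\le\frac{e^{cT}}{\mu}\max_{[0,T]}\|f_1-f_2\|_{V^*}.$$

This proves both uniqueness and continuous dependence. □

## 7. Conclusions

We have proved Theorems 4–7 of [1] with no additional hypotheses. The data $A$, $\varphi$ and $j$ enter only through the three properties in Proposition 5, and existence for the elliptic problems comes from Propositions 3 and 4. No inner product on $V$ is needed for Theorems 1–4. They therefore give, for these solvability results, the extension to reflexive Banach spaces proposed in [1], which was known in part [2,6].

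The existence proof for the elliptic problems relies on weak compactness and does not itself provide an algorithm. For computation in Hilbert spaces, Remark 1 leads back to the resolvent and hence to the iterative schemes of [1].
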